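\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Approximate versus exact controllability]
{Approximate versus exact controllability of behaviours
without full spatial periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{systems of linear partial differential equations with constant
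coefficients, behaviours, approximate controllability, controllability,
null solutions, parabolic operators}

\begin{abstract}
We study the distributional solutions of a constant coefficient system
$M(\partial_{x_1},\dots,\partial_{x_d},\partial_t)w=0$ that are periodic in
$k$ spatial directions, where $0\le k<d$. Approximate controllability is
understood in the supremum norm over the whole future half-space. We show
that it implies controllability for every polynomial matrix $M$ if and only
if $d=1$. In every dimension, each square system whose determinant is
hypoelliptic and satisfies Petrovskii's condition is approximately
controllable in every time. For $d\ge2$ we construct a scalar equation of
this kind, with integer coefficients, that is controllable in no time. It has
a target whose approximation to within $\epsilon$, starting from rest,
requires transients larger than any power of $1/\epsilon$.
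\end{abstract}

\maketitle

\section{Introduction}

A polynomial matrix $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$ determines
the system of partial differential equations
\begin{equation}\label{system}
M(\partial)w:=M\Big(\frac{\partial}{\partial x_1},\cdots,
\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\Big)w=0
\end{equation}
in $\mR^{d+1}$. In Willems' behavioural theory \cite{PolWil}, one asks whether
the past of one solution can be joined to the future of another, exactly or
approximately. The answer depends on the solution space, and we use the
following ones.

\begin{definition}[The space $\calD'_\mA(\mR^{d+1})$; Behaviour]
Let $\mA$ be a linearly independent set of $k$ vectors in $\mR^d$, where
$0\le k\le d$. The space $\calD'_\mA(\mR^{d+1})$ consists of the distributions
that are invariant under $(x,t)\mapsto(x+\mathbf a,t)$ for all
$\mathbf a\in\mA$. The {\em behaviour} $\fB_\mA(M)$ is the set of solutions of
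\eqref{system} in $(\calD'_\mA(\mR^{d+1}))^n$. When $\mA$ is empty we write
$\fB(M)$.
\end{definition}

The next definition is the one used by Sasane \cite{Sas2}.

\begin{definition}[Controllability; Approximate controllability]\label{def_c}
Let $T>0$.
\begin{enumerate}
\item $\fB_\mA(M)$ is {\em controllable in time $T$} if, given
$w_1,w_2\in\fB_\mA(M)$, some $w\in\fB_\mA(M)$ equals $w_1$ for $t<0$ and $w_2$
for $t>T$.
\item $\fB_\mA(M)$ is {\em approximately controllable in time $T$} if, given
$w_1,w_2\in\fB_\mA(M)$ and $\epsilon>0$, some $w\in\fB_\mA(M)$ equals $w_1$ for
$t<0$, while for $t>T$ the difference $w-w_2$ is a function with
$$
\sup_{\mR^d\times(T,\infty)}|w-w_2|<\epsilon .
$$
\end{enumerate}
\end{definition}

By linearity it is enough to consider $w_1=0$, and we shall always do so.

The main theorem of \cite{Sas2}, which continues \cite{Sas1}, states that for
$k=d$ the two notions coincide and are characterized by a rank condition at
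each spatial frequency.\footnote{We quote this statement only as motivation
and do not use it. In the arXiv version, the step from the rank condition to
controllability multiplies trajectories by a cut-off function, which need not
preserve the equation.} The purpose of this article is to determine when the
two notions coincide once at least one period is dropped. The solutions may
then grow arbitrarily fast in space, so a uniformly small error is a strong
requirement.

\subsection{Statement of the results}

The answer depends only on the dimension.

\begin{theorem}\label{main}
Let $\mA$ be a linearly independent set of $k<d$ vectors in $\mR^d$, and let
$T>0$. The following are equivalent:
\begin{enumerate}
\item For every polynomial matrix $M$, if $\fB_\mA(M)$ is approximately
controllable in time $T$, then it is controllable in time $T$.
\item $d=1$.
\end{enumerate}
\end{theorem}

This follows at once from Theorems~\ref{thm_par}, \ref{thm_ex} and
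\ref{thm_one} below. The first of these supplies a large class of
approximately controllable behaviours.

\begin{definition}[Hypoelliptic polynomial; Parabolic polynomial]
A nonconstant $p\in\mC[\xi_1,\dots,\xi_d,\tau]$ is {\em hypoelliptic} if
\begin{equation}\label{hypo}
(\partial^\beta p/p)(iy,i\sigma)\to0\quad\text{as }(y,\sigma)\to\infty
\text{ in }\mR^{d+1},\text{ for all }\beta\ne0 .
\end{equation}
It is {\em parabolic} if it also satisfies Petrovskii's condition: $\re\tau$
is bounded above on $\{(y,\tau)\in\mR^d\times\mC:p(iy,\tau)=0\}$.
\end{definition}

If $p$ is hypoelliptic, then all distributional solutions of $p(\partial)w=0$
are smooth, and $|\re\zeta|\to\infty$ when $\zeta\to\infty$ in the zero set of
$p$; see \cite[Section~11.1]{Hor}.

\begin{theorem}\label{thm_par}
Let $\mA$ be a linearly independent set of $k<d$ vectors in $\mR^d$, and let
$M$ be a square polynomial matrix whose determinant is parabolic. Then
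$\fB_\mA(M)$ is approximately controllable in every time $T>0$. Moreover, for
any given integer $N\ge0$, the trajectory $w$ in
Definition~\ref{def_c}\textup{(2)} can be chosen so that
$$
|\partial^\beta(w-w_2)(x,t)|\le\epsilon e^{-Nt}
\qquad(x\in\mR^d,\ t>T,\ |\beta|\le N).
$$
\end{theorem}

The hypothesis $k<d$ is needed. For $k=d$ each Fourier coefficient of a
trajectory solves a nontrivial ordinary differential equation, so a zero past
forces a zero future.

Our counterexample is parabolic. For $d\ge2$ put
$\eta=\xi_2^2+\dots+\xi_d^2$ and
\begin{equation}\label{example}
p_*=\tau^2+(\xi_1^4+\xi_1^2\eta^3+\eta^4)\,\tau-\xi_1^6-\eta^5 .
\end{equation}

\begin{theorem}\label{thm_ex}
Let $d\ge2$, and let $\mA$ be a linearly independent set of $k<d$ vectors in
$\mR^d$. Then $p_*$ is parabolic, and there is a $w_*\in\fB_\mA(p_*)$ with the
following property. For each $T>0$ there are $c,\epsilon_0>0$ such that, if
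$0<\epsilon<\epsilon_0$ and $w\in\fB(p_*)$ satisfies
$$
w=0\ \text{ for }t<0,\qquad
|w-w_*|\le\epsilon\ \text{ on }[-1,1]^d\times(T,T+1),
$$
then
\begin{equation}\label{cost}
\sup_{[-1,1]^d\times[0,T]}|w|\ \ge\
\exp\bigg(c\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{3/2}\bigg).
\end{equation}
Consequently $\fB_\mA(p_*)$ is approximately controllable in every time, and
controllable in no time.
\end{theorem}

We do not claim that the exponent $3/2$ is optimal. In one space dimension
there is no such example, parabolic or otherwise.

\begin{theorem}\label{thm_one}
Let $d=1$, $\calR=\mC[\xi,\tau]$, $M\in\calR^{m\times n}$ and $T>0$. The
following are equivalent:
\begin{enumerate}
\item $\fB(M)$ is approximately controllable in time $T$.
\item $\fB(M)$ is controllable in time $T$.
\item Every nonzero associated prime of
$\calN:=\calR^{1\times n}/\langle M\rangle$ is generated by one polynomial,
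whose principal part is a power of $\xi$.
\end{enumerate}
\end{theorem}

Here $\langle M\rangle$ is the submodule generated by the rows of $M$. An
{\em associated prime} of $\calN$ is a prime ideal that is the annihilator of
an element of $\calN$. The {\em principal part} of a polynomial is its
homogeneous part of highest total degree.

\subsection{Earlier work}

H\"ormander \cite{HorNull} studied the density of the solutions with zero past
in the topology of locally uniform convergence. Sasane, Thomas and Willems
\cite{SasThoWil} used his theorem to characterize the corresponding weaker
notion of approximate controllability for a scalar equation. Sasane and
\c{C}aml{\i}bel \cite{SasCam} gave an example separating that notion from
controllability. Locally uniform approximation does not bound the error on a
half-space, as Definition~\ref{def_c} requires. For Runge type theorems for
parabolic equations we refer to \cite{EncGarPer} and \cite{Kal}.

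Several of our tools are borrowed. Solving sideways with Gevrey data, in order
to obtain solutions and fundamental solutions supported in a time slab, is the
method of Jones \cite{Jon} and Littman \cite{Lit}; see also \cite{Kal}.
Lemmas~\ref{sideways} and \ref{slab} are versions of it. That sublinear
dissipation obstructs null controllability is known for fractional heat
equations from Micu and Zuazua \cite{MicZua} and from Koenig \cite{Koe}, who
uses wave packets, as we do. The point of \eqref{example} is that this
obstruction occurs for a hypoelliptic differential operator with constant
coefficients, and that it persists for solutions of unrestricted growth and
targets defined for all time. We check hypoellipticity with Newton polygons,
as in \cite{GinVol}.

\section{Proof of Theorem~\ref{thm_par}}

The idea is as follows. Cutting off $w_2$ in time produces a source that is
supported in a slab but may grow arbitrarily fast in space. We break it into
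compactly supported pieces and regularize each piece. The regularized pieces
are removed exactly, by solving sideways towards spatial infinity, and the
resulting sum is locally finite. The regularization errors can be made so
small that their sum is rapidly decreasing, and this sum is left to the
dissipation.

Write $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$. Consider polynomials which, up to a
nonzero constant factor, have the form
\begin{equation}\label{form}
p=\xi_1^\mu-\sum_{j=1}^\mu c_j(\xi',\tau)\,\xi_1^{\mu-j},
\qquad \mu\ge1,\quad \deg_\tau c_j<j .
\end{equation}
Put $\theta=1-1/\mu$, so that $\deg_\tau c_j\le\theta j$, and fix $\gamma>1$
with $\gamma\theta<1$. A function $\rho$ on $\mR$ is called {\em Gevrey} if
$|\rho^{(l)}|\le C^{l+1}l!^\gamma$ for all $l$. Gevrey cut-off functions and
mollifiers exist because $\gamma>1$. We call $f\in C^\infty(\mR^{d+1})$
{\em admissible} if for every $L$ there are $B,C$ such that
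\begin{equation}\label{adm}
|\partial_{x'}^\alpha\partial_t^lf|\le B\,C^{|\alpha|+l}\,l!^\gamma
\quad\text{on }\{|x_1|\le L\},\text{ for all }\alpha,l .
\end{equation}

\begin{lemma}\label{sideways}
Let $p$ be as in \eqref{form}. There is a linear map $G$ from the admissible
functions to $C^\infty(\mR^{d+1})$ with the following properties.
\begin{enumerate}
\item $p(\partial)Gf=f$, and $G$ commutes with translations in $x'$.
\item If $f$ vanishes on $\{x_1\in I,\ t\in V\}$, where $I$ is an interval
containing $0$ and $V\subset\mR$ is open, then so does $Gf$.
\item If \eqref{adm} holds on all of $\mR^{d+1}$, with $\partial_x^\alpha$ in
place of $\partial_{x'}^\alpha$, then each $C^\infty$-seminorm of $Gf$ is at
most $C'B$, where $C'$ depends only on $p,\gamma,C$ and the seminorm.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ denote integration in the first variable from $0$ to $x_1$, and put
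$$
K=\sum_{j=1}^\mu c_j(\partial_{x'},\partial_t)J^j,\qquad
Gf=J^\mu(f+Kf+K^2f+\cdots).
$$
The series expands into terms $J^\nu\partial_{x'}^\alpha\partial_t^lf$ with
$|\alpha|\le C_1\nu$ and $l\le\theta\nu$. For fixed $\nu$, the absolute values
of their coefficients add up to at most $C_1^\nu$. If $\nu\ge r$, a derivative
of order $r$ of such a term is bounded on $\{|x_1|\le L\}$ by
$$
B\,C_2^{\nu+1}\,\frac{(\lfloor\theta\nu\rfloor+r)!^\gamma}{(\nu-r)!},
$$
where $C_2$ is independent of $\nu$ and $B$. Since $\gamma\theta<1$, the series
converges in $C^\infty$. The same estimate gives (3), because under the
hypothesis of (3) the finitely many terms with $\nu<r$ are also $O(B)$.
Finally $p(\partial)J^\mu=1-K$, so $p(\partial)Gf=f$. The remaining assertions
hold term by term.
\end{proof}

\begin{lemma}\label{structure}
Let $p$ be parabolic.
\begin{enumerate}
\item In each variable, $p$ has positive degree and a constant leading
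coefficient.
\item The real parts of the roots of $p(iy,\cdot)$ tend to $-\infty$ as
$y\to\infty$ in $\mR^d$.
\item Up to a constant factor, $p$ has the form \eqref{form}. The same is true
with any $\xi_j$ in the role of $\xi_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $a$ be the leading coefficient with respect to one variable. Fix
imaginary values of the other variables with $a\ne0$, and let the chosen
variable tend to $i\infty$. By \eqref{hypo}, the gradient of $a$ vanishes at
the fixed point. So $a$ is constant. The degree is positive because $p$ is not
constant.

(2) The real parts are bounded above, and their moduli tend to infinity.

(3) Fix $y'\in\mR^{d-1}$. For large $|\xi_1|$, the roots $\tau$ of
$p(\xi_1,iy',\tau)$ are given by Puiseux series in $\xi_1$. Suppose that some of
them are $O(|\xi_1|)$. The sum of all such roots, with multiplicities, is
single valued, and hence equals $c\xi_1+O(1)$. Its values at $\xi_1=iy_1$ and
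$\xi_1=-iy_1$ therefore have a bounded sum, which contradicts (2).

Thus $|\tau/\xi_1|\to\infty$ on the curve $p(\xi_1,iy',\tau)=0$ as
$\xi_1\to\infty$. It follows that the roots $\xi_1$ are $o(|\tau|)$ as
$\tau\to\infty$, so that $c_j(iy',\tau)=o(|\tau|^j)$. As $y'$ was arbitrary,
$\deg_\tau c_j<j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_par}]
Linear changes of $x$ preserve parabolicity. So we may regard the
trajectories as functions on $X\times\mR$, where
$X=\mR^{d-k}\times(\mR/2\pi\mZ)^k$. We may also assume that $p:=\det M$ is
monic in $\tau$. Take $\gamma>1$ so close to $1$ that Lemma~\ref{sideways}
applies in each of the directions $x_1,\dots,x_{d-k}$. The resulting maps
$G_1,\dots,G_{d-k}$ preserve periodicity in the last $k$ spatial variables.

Let $\calS$ be the Fr\'echet space of smooth functions on $X\times\mR$ that are
supported in $X\times[0,T/2]$ and are rapidly decreasing together with all
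their derivatives.

\medskip
\noindent{\bf Step 1.} {\em There is a linear map
$S:\calS\to C^\infty(X\times\mR)$ such that $p(\partial)Sr=r$, $Sr=0$ for
$t<0$, and for each $\beta$,
\begin{equation}\label{seminorm}
r\mapsto\sup_{X\times(T,\infty)}e^{Nt}|\partial^\beta Sr|
\end{equation}
is a continuous seminorm on $\calS$.}

Let $e(y,\cdot)$ be the fundamental solution of $p(iy,d/dt)$ that is supported
in $[0,\infty)$. It is the convolution of the functions
$\mathbf 1_{t>0}\,e^{\lambda t}$, where $\lambda$ runs through the roots of
$p(iy,\cdot)$. Hence $|e(y,t)|\le Ce^{Ct}$ for all $y$. By
Lemma~\ref{structure}(2), there is an $R$ such that $|e(y,t)|\le Ce^{-Nt}$ for
$|y|\ge R$.

Define $Ur$ by its spatial Fourier transform
$e(y,\cdot)*\widehat r(y,\cdot)$, where $y\in\mR^{d-k}\times\mZ^k$. Since all
derivatives can be placed on $r$, the function $Ur$ is smooth. It vanishes for
$t<0$, and $p(\partial)Ur=r$. Write $U=U_0+U_\infty$, according as $|y|<R$ or
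$|y|\ge R$. Then \eqref{seminorm}, with $U_\infty$ in place of $S$, is a
continuous seminorm.

We remove $U_0r$ from the future. For $|y|<R$ and $t>0$ we have
$e(y,t)=\frac1{2\pi i}\oint e^{\tau t}p(iy,\tau)^{-1}d\tau$ over a fixed circle.
Therefore
$$
|\partial^\beta U_0r|\le C^{|\beta|+1}\|r\|_{L^1}
\quad\text{on }X\times[2T/3,T],\text{ for all }\beta.
$$
Also $p(\partial)U_0r=0$ for $t>T/2$. Let $\omega(t)$ be a Gevrey function that
equals $0$ for $t\le2T/3$ and $1$ for $t\ge5T/6$. Then
$g:=p(\partial)(\omega U_0r)$ is admissible and is supported in
$X\times[2T/3,5T/6]$. Put
$$
Sr=Ur-\omega U_0r+G_1g .
$$
Then $p(\partial)Sr=r$, $Sr=0$ for $t<0$, and $Sr=U_\infty r$ for $t>T$.

\medskip
\noindent{\bf Step 2.} {\em Let $f\in C^\infty(X\times\mR)$ be supported in
$X\times[T/6,T/3]$, and let $N'\ge0$ and $\epsilon'>0$. There is a smooth $u$
with $p(\partial)u=f$, $u=0$ for $t<0$, and
$|\partial^\beta u|\le\epsilon'e^{-Nt}$ for $t>T$ and $|\beta|\le N'$.}

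Use a locally finite partition of unity on $X$, with supports of bounded
diameter, to write $f=\sum_{j\ge1}f_j$. For each $j$ we can choose an index
$\iota=\iota(j)\le d-k$ so that, for large $j$, the function $f_j$ vanishes on
$\{|x_\iota|<L_j\}$, where $L_j\to\infty$.

Let $\rho_\delta(t)=\delta^{-1}\rho(t/\delta)$ be a compactly supported Gevrey
mollifier, and let $\varphi\in C_c^\infty(\mR^{d-1})$ equal $1$ near $0$. Put
$$
g_j=\varphi(\delta_jD')\,(\rho_{\delta_j}*_tf_j).
$$
Here $\varphi(\delta_jD')$ is the Fourier multiplier in the spatial variables
other than $x_\iota$; it is omitted if $d=1$. The partial Fourier transform of
$g_j$ in these variables has compact support, so $g_j$ is admissible for the
direction $x_\iota$. For large $j$ it still vanishes on $\{|x_\iota|<L_j\}$.

For fixed $j$ we have $g_j\to f_j$ in $\calS$ as $\delta_j\to0$. So the
$\delta_j$ can be chosen such that $r:=\sum_j(f_j-g_j)$ converges in $\calS$
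and lies in any prescribed neighbourhood of $0$. By
Lemma~\ref{sideways}(2), $G_{\iota(j)}g_j$ is supported in $X\times[0,T/2]$
and, for large $j$, vanishes on $\{|x_{\iota(j)}|<L_j\}$. Hence the sum in
$$
u:=Sr+\sum_jG_{\iota(j)}g_j
$$
is locally finite, and $p(\partial)u=r+\sum_jg_j=f$. Moreover $u=0$ for $t<0$
and $u=Sr$ for $t>T$. The estimate now follows from Step 1.

\medskip
\noindent{\bf Step 3.} Let $w_2\in\fB_\mA(M)$. Its components are annihilated
by $p(\partial)$, so they are smooth. Take a smooth $\chi(t)$ that equals $0$
for $t\le T/6$ and $1$ for $t\ge T/3$. Apply Step 2 to each component of
$f=M(\partial)(\chi w_2)$, obtaining a vector $u$, and set
$$
w=\chi w_2-(\adj M)(\partial)u .
$$
Then $M(\partial)w=f-p(\partial)u=0$ and $w=0$ for $t<0$. For $t>T$ we have
$w-w_2=-(\adj M)(\partial)u$. It remains to take $N'$ large and $\epsilon'$
small.
\end{proof}

\section{Proof of Theorem~\ref{thm_ex}}

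We have $p_*(iy,\tau)=\tau^2+a(y)\tau+b(y)$, where
$$
a=y_1^4+y_1^2\varrho^3+\varrho^4,\qquad b=y_1^6+\varrho^5,\qquad
\varrho=y_2^2+\dots+y_d^2 .
$$
The mechanism is a gap between two scales. Near the frequency
$(s^5,s^3,0,\dots,0)$, one root is close to $-b/a$ and has size $s^2$. It stays
holomorphic, and of that size, on a polydisc of radius comparable to $s^3$. A
solution defined for all time can carry this mode with amplitude
$e^{-s^2\log s}$. We show that a solution with zero past can carry it only with
amplitude $O(e^{-cs^3})$.

\begin{proof}[Proof of Theorem~\ref{thm_ex}]
{\bf Step 1: $p_*$ is parabolic.} For real $y$ we have $a,b\ge0$, so both
roots have real part at most $0$.

Let $j,l\ge0$ with $3j+l<12$ and $j+l<8$. For some $\delta>0$, the point
$(1+\delta)(j,l)$ lies in the convex hull of $(0,0),(4,0),(2,6),(0,8)$. Thus
$(|y_1|^j|y'|^l)^{1+\delta}\le1+a$, and so $|y_1|^j|y'|^l=o(a)$ as
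$y\to\infty$. In the same way, $|y_1|^j|y'|^l=o(b)$ if $5j+3l<30$. It follows
that, as $y\to\infty$,
\begin{equation}\label{ab}
\partial^\alpha a=o(a),\quad\partial^\alpha b=o(b)\quad(\alpha\ne0),
\qquad a=o(b).
\end{equation}
Also $b\le2+a^2\le2a^2$ for large $|y|$.

Let $(y,\sigma)\in\mR^{d+1}$ be large. If $\sigma^2\notin[b/2,2b]$, then
$|b-\sigma^2|\ge(\sigma^2+b)/3$. Otherwise $|y|$ is large, and
$a|\sigma|\ge b/2\ge(\sigma^2+b)/6$. In both cases
$$
|p_*(iy,i\sigma)|=|b-\sigma^2+ia\sigma|\ge c\,(\sigma^2+a|\sigma|+b).
$$
By \eqref{ab}, every derivative of $p_*$ of positive order is
$o(\sigma^2+a|\sigma|+b)$ at $(iy,i\sigma)$. This proves \eqref{hypo}.

\medskip
\noindent{\bf Step 2: the target.} Complete $\mA$ to a basis of $\mR^d$. The
vectors whose scalar products with the basis vectors lie in $2\pi\mZ$ form a
lattice. For each positive integer $s$, choose a point $\kappa_s$ of this
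lattice at a bounded distance from $(s^5,s^3,0,\dots,0)$. Put $R=s^3/(10d)$.

Let $s$ be large, and let $y=\kappa_s+z$ with $z\in\mC^d$ and
$|z|_\infty\le R$. Then $y_1=s^5(1+o(1))$ and $|\varrho/s^6-1|\le1/2$. Hence
\begin{equation}\label{sizes}
s^{28}/10\le|a|\le Cs^{28},\qquad |b|\le Cs^{30}.
\end{equation}
So
$$
\Lambda_s(z):=\frac a2\Big(\sqrt{1-4b/a^2}-1\Big)
$$
is a holomorphic root of $\tau^2+a\tau+b$ on this polydisc, with
$|\Lambda_s|\le Cs^2$. Put $\lambda_s=\Lambda_s(0)$. Then $\lambda_s<0$ and
$2\lambda_s+a(\kappa_s)\ge1$. Fix $s_0$ such that all this holds for
$s\ge s_0$, and define
$$
w_*=\sum_{j\ge s_0}e^{-j^2\log j}E_j,\qquad
E_j(x,t)=e^{i\kappa_j\cdot x+\lambda_jt}.
$$
Since $|\kappa_j|\le Cj^5$ and $|\lambda_j|\le Cj^2$, the series converges in
$C^\infty(\mR^{d+1})$. Thus $w_*\in\fB_\mA(p_*)$.

\medskip
\noindent{\bf Step 3: a compactly supported wave packet.} Fix $T$, and put
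$Q=[-1,1]^d$. From now on $0\le t\le T+1$ and $s$ is large. The positive
constants $C,c$ may change from line to line, but do not depend on $s$, $w$ or
$\epsilon$.

Take $\varphi\in C_c^\infty((-1,1)^d)$ with $\varphi\ge0$ and $\int\varphi=1$.
Put $C_0=\max_j\|\partial_j\varphi\|_{L^1}$ and
$N=\lfloor R/(eC_0)\rfloor-10$, so that $N$ is comparable to $s^3$. Let $\chi$
be the convolution of $N+10$ copies of $(N+10)^d\varphi((N+10)x)$; this is
Ehrenpreis' cut-off function. It is supported in $Q$ and has integral $1$.
Placing at most one derivative on each factor, we obtain
\begin{equation}\label{chi}
\|\partial^\alpha\chi\|_{L^1}\le(R/e)^{|\alpha|}\qquad(|\alpha|\le N+10).
\end{equation}

Let $\Phi(z,t)$ be the Taylor polynomial of degree $N$ of
$z\mapsto e^{-t\Lambda_s(z)}$ at $0$, and set
$$
\psi(x,t)=e^{-i\kappa_s\cdot x}\,\Phi(i\partial_x,t)\chi(x).
$$
Write $\mathsf a=a(i\partial_x)$ and $\mathsf b=b(i\partial_x)$. Since $a$ and
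$b$ are even, these operators are their own transposes, and
$p_*(\partial)=\partial_t^2+\mathsf a\partial_t+\mathsf b$. Each of the
functions
$$
\psi,\qquad\psi_t,\qquad\mathsf a\psi,\qquad
\psi_{tt}-\mathsf a\psi_t+\mathsf b\psi
$$
has the form $e^{-i\kappa_s\cdot x}\Psi(i\partial_x,t)\chi$, where $\Psi$ is a
polynomial in $z$ of degree at most $N+10$. By \eqref{sizes} and Cauchy's
inequalities, the coefficient of $z^\alpha$ in $\Psi$ has modulus at most
$e^{Cs^2}R^{-|\alpha|}$. For the last of the four functions,
$$
\Psi=\big(\partial_t^2-a(\kappa_s+z)\partial_t+b(\kappa_s+z)\big)\Phi .
$$
This has no terms of degree at most $N$, since the operator in brackets
annihilates $e^{-t\Lambda_s(z)}$. Thus \eqref{chi} gives, for the norms in
$L^1(\mR^d)$,
\begin{gather}
\|\psi\|+\|\psi_t\|+\|\mathsf a\psi\|\le e^{Cs^2},\label{big}\\
\|\psi_{tt}-\mathsf a\psi_t+\mathsf b\psi\|
\le(N+11)^de^{Cs^2-N}\le e^{-cs^3}.\label{small}
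\end{gather}

Fix $\omega\in C_c^\infty((T,T+1))$ with integral $1$. For smooth $w$ put
$$
I(w,t)=\int_{\mR^d}\big(\psi w_t+(\mathsf a\psi-\psi_t)w\big)\,dx,\qquad
\ell_s(w)=\int\omega(t)I(w,t)\,dt .
$$
An integration by parts in $t$ and \eqref{big} show that
\begin{equation}\label{l1}
|\ell_s(w)|\le e^{Cs^2}\sup_{Q\times(T,T+1)}|w| .
\end{equation}
If $p_*(\partial)w=0$, then
$\frac d{dt}I(w,t)=-\int(\psi_{tt}-\mathsf a\psi_t+\mathsf b\psi)w\,dx$. If in
addition $w=0$ for $t<0$, then $I(w,0)=0$, and \eqref{small} yields
\begin{equation}\label{l2}
|\ell_s(w)|\le e^{-cs^3}\sup_{Q\times[0,T+1]}|w| .
\end{equation}

\medskip
\noindent{\bf Step 4: the value of $\ell_s$ on the target.} With
$z=\kappa_j-\kappa_s$, we have
$$
I(E_j,t)=e^{\lambda_jt}\big((\lambda_j+a(\kappa_j))\Phi(z,t)-\Phi_t(z,t)\big)
\int e^{iz\cdot x}\chi(x)\,dx .
$$
For $j=s$ this equals $2\lambda_s+a(\kappa_s)\ge1$. For $j\ne s$ we have
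$|z|_\infty\ge s^4-C\ge R$. The bounds on the coefficients of $\Phi$, and
\eqref{chi}, then give
$$
|\Phi(z,t)|+|\Phi_t(z,t)|\le e^{Cs^2}\Big(\frac{|z|_\infty}R\Big)^N,\qquad
\Big|\int e^{iz\cdot x}\chi\,dx\Big|\le\Big(\frac R{e|z|_\infty}\Big)^N .
$$
Hence $|\ell_s(E_j)|\le Cj^{28}e^{-cs^3}$ for $j\ne s$. Summing over $j$, we
find that
\begin{equation}\label{l3}
|\ell_s(w_*)|\ge e^{-s^2\log s}-Ce^{-cs^3}\ge\tfrac12e^{-s^2\log s}.
\end{equation}

\medskip
\noindent{\bf Step 5: conclusion.} Let $w$ be as in the theorem. It is smooth
by Step 1. Apply \eqref{l1} to $w_*-w$ and \eqref{l2} to $w$. With \eqref{l3},
this gives
$$
\tfrac12e^{-s^2\log s}\le\epsilon e^{Cs^2}+e^{-cs^3}\sup_{Q\times[0,T+1]}|w| .
$$
Let $s$ be the largest integer with $2s^2\log s\le\log(1/\epsilon)$. For small
$\epsilon$, the first term on the right is at most
$\frac14e^{-s^2\log s}$. So the supremum is at least $e^{cs^3/2}$. On
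$Q\times[T,T+1]$ we have $|w|\le|w_*|+1\le C$, and $s^2$ is comparable to
$\log(1/\epsilon)/\log\log(1/\epsilon)$. This proves \eqref{cost}.

A trajectory equal to $0$ for $t<0$ and to $w_*$ for $t>T$ would satisfy
\eqref{cost} for every small $\epsilon$, which is impossible for a continuous
function. So $\fB_\mA(p_*)$ is not controllable in time $T$. It is
approximately controllable by Theorem~\ref{thm_par}.
\end{proof}

\section{Proof of Theorem~\ref{thm_one}}

The main point is (1)$\Rightarrow$(3), which uses the infinite time horizon in
Definition~\ref{def_c}. Suppose that the zero set of a scalar equation has a
branch on which $\xi$ is not $o(\tau)$. We construct a Volterra operator that
detects this branch and annihilates every smooth solution with zero past. It
turns a bounded error into a function of exponential growth, but it turns a
suitable target into a function that grows faster than every exponential.

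For (3)$\Rightarrow$(2) we need to solve scalar equations within a strip.

\begin{lemma}\label{slab}
Let the principal part of $q\in\mC[\xi,\tau]$ be $\xi^\mu$. Let
$f\in\calD'(\mR^2)$ be supported in $\mR\times[t_0,t_1]$, and let $\delta>0$.
Then $q(\partial)u=f$ has a solution $u\in\calD'(\mR^2)$ that is supported in
$\mR\times[t_0-2\delta,t_1+2\delta]$.
\end{lemma}

\begin{proof}
We may assume that $\mu\ge1$. Then $q$ has the form \eqref{form}, and its roots
$\xi_j(\tau)$ are $O(|\tau|^\theta)$ at infinity. We first construct a
fundamental solution $E$ that is supported in $\{|t|\le\delta\}$ and is smooth
for $x<0$.

For large $R$, the distinct roots are holomorphic on each half-plane
$\pm\im\tau\ge R$. There they have constant multiplicities, and their mutual
distances are at least $|\tau|^{-C}$. By its Puiseux expansion,
$\re\xi_j(i\sigma)$ is, as $\sigma\to\pm\infty$, either bounded above or at
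least a positive power of $|\sigma|$. Let $F_\pm(x,\tau)$ be the sum of the
residues of $\xi\mapsto e^{x\xi}/q(\xi,\tau)$ at the roots of the second kind.
Let $F(x,\tau)$ be the sum of all the residues, which is entire in $\tau$. The
function
$$
\mathbf 1_{x>0}F(x,i\sigma)-\mathbf 1_{\sigma>R}F_+(x,i\sigma)
-\mathbf 1_{\sigma<-R}F_-(x,i\sigma)
$$
is a fundamental solution of $q(d/dx,i\sigma)$ for each real $\sigma$. It is
polynomially bounded in $\sigma$, locally uniformly in $x$. For $x<0$, it and
its $x$-derivatives are rapidly decreasing in $\sigma$. So its inverse Fourier
transform $E_0$ in $\sigma$ is a fundamental solution of $q(\partial)$ that is
smooth for $x<0$.

For $x<0$, $E_0$ is a linear combination of the integrals of
$e^{\tau t}F_\pm(x,\tau)$ over the rays $\pm i[R,\infty)$. If $t\ne0$, these
rays may be replaced by $\pm iR-\operatorname{sgn}(t)[0,\infty)$. Indeed, in
the quadrant between the old and the new ray, $\tau^2e^{\tau t}F_\pm$ is
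$O(\exp|\tau|^{\theta'})$ for some $\theta'<1$. It is bounded on both edges,
and hence bounded by the Phragm\'en--Lindel\"of theorem. The new integrals
converge for all $x\in\mR$ and are holomorphic in $t$ for $\re t\ne0$. They
define a solution $A$ of $q(\partial)A=0$ on $\{t\ne0\}$, which equals $E_0$
for $x<0$.

Let $\omega(t)$ be a Gevrey function that equals $0$ for $|t|\le\delta/2$ and
$1$ for $|t|\ge\delta$. Then $q(\partial)(\omega A)$ vanishes for $|t|>\delta$
and is admissible. So
$$
E:=E_0-\omega A+G\big(q(\partial)(\omega A)\big)
$$
is a fundamental solution that is smooth for $x<0$ and vanishes on
$\{x<0,\ |t|>\delta\}$. We use Holmgren's theorem in the following form
\cite[Theorem~8.6.8]{Hor}: a solution in a convex open set that vanishes in a
convex open subset is zero, provided that every characteristic line meeting
the set also meets the subset. The characteristic lines of $q$ are the lines
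$t=\text{constant}$, so $E=0$ for $|t|>\delta$.

Now write $f=\sum_{j\in\mZ}f_j$, with $f_j$ supported in
$[j-1,j+1]\times[t_0,t_1]$. For $j\ge3$ put
$$
u_j=G(\rho_j*f_j)+\big(E*f_j-\rho_j*E*f_j\big),
$$
where $\rho_j$ is a product of Gevrey mollifiers in $x$ and $t$, supported
within distance $\min(\delta,1/2)$ of the origin. Then $q(\partial)u_j=f_j$, and
$u_j$ is supported in the required strip. The first term vanishes for $x<j-2$.
Since $E*f_j$ is smooth for $x<j-1$, we can choose $\rho_j$ so that the second
term has modulus at most $2^{-j}$ for $|x|\le j-2$. Hence $\sum_{j\ge3}u_j$
converges in $\calD'(\mR^2)$. The indices $j\le-3$ are treated in the same way
after reflecting $x$, and for $|j|\le2$ we take $u_j=E*f_j$. Then
$u=\sum_ju_j$ is the required solution.
\end{proof}

We also use the fundamental principle of Ehrenpreis, Malgrange and Palamodov
\cite{Ehr}: for convex open $\Omega\subset\mR^2$, the $\calR$-module
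$\calD'(\Omega)$ is injective. Note that
$\fB(M)=\operatorname{Hom}_\calR(\calN,\calD'(\mR^2))$.

\begin{proof}[Proof of Theorem~\ref{thm_one}]
We prove (1)$\Rightarrow$(3)$\Rightarrow$(2)$\Rightarrow$(1).

\medskip
\noindent{\bf (1) $\Rightarrow$ (3)}: Let the nonzero prime $\fp$ be the
annihilator of the class of $\mathbf m\in\calR^{1\times n}$ in $\calN$. By
injectivity, each distribution $v$ annihilated by $\fp$ equals
$\mathbf m(\partial)w_2$ for some $w_2\in\fB(M)$. Take $w$ as in
Definition~\ref{def_c}(2), with $w_1=0$, and put
$u_\epsilon=\mathbf m(\partial)w$. Then
\begin{equation}\label{ueps}
\fp\,u_\epsilon=0,\qquad u_\epsilon=0\text{ for }t<0,\qquad
v-u_\epsilon=\mathbf m(\partial)(w_2-w),
\end{equation}
where $|w_2-w|<\epsilon$ for $t>T$.

Suppose that $\fp=(\xi-\xi_0,\tau-\tau_0)$ is maximal, and take
$v=e^{\xi_0x+\tau_0t}$. Then $u_\epsilon$ is a multiple of $v$ with zero past,
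so it is zero. But $u_\epsilon\to v$ as distributions on $\{t>T\}$ when
$\epsilon\to0$, which is a contradiction. Hence $\fp=(q)$ for a polynomial $q$,
of total degree $\mu\ge1$.

The substitutions $(x,t)\mapsto(x-ct,t)$, $c\in\mR$, preserve both (1) and (3).
So we may assume that the coefficient of $\xi^\mu$ in $q$ is $1$. The principal
part of $q$ is then $\prod_{j=1}^\mu(\xi-c_j\tau)$, and the roots of $q$ are
$\xi_j(\tau)=c_j\tau+o(\tau)$. Suppose, contrary to (3), that $c_j\neq0$ exactly
for $1\le j\le\nu$, where $\nu\ge1$. Put
$$
\Gamma(\xi,\tau)=\tau^{-\mu}\prod_{j>\nu}(\xi-\xi_j(\tau))
=\sum_l\Gamma_l(\tau)\xi^l .
$$
For some $R>0$, the $\Gamma_l$ are single valued and holomorphic on
$\{|\tau|\ge R\}$, and they vanish at infinity. Inverting their Laurent series
term by term, we see that $\Gamma_l$ is the Laplace transform of a continuous
function $K_l$ on $[0,\infty)$ with $|K_l(t)|\le Ce^{Rt}$. For smooth $u$
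define
$$
Yu(t)=\sum_l\int_0^tK_l(t-s)\,(\partial_x^lu)(0,s)\,ds\qquad(t\ge0).
$$

{\em Claim: if $u$ is smooth, $q(\partial)u=0$, and $u=0$ for $t<0$, then
$Yu=0$.}

Fix $t_1>0$, and a smooth $\chi(t)$ that equals $1$ for $t\le t_1$ and $0$ for
$t\ge t_1+1$. Choose $\vartheta\in(-\pi/2,\pi/2)$ with
$\re(c_je^{i\vartheta})\ne0$ for all $j\le\nu$. Let $\tau\to\infty$ along the
ray $\arg\tau=\vartheta$, and put
$$
U_0=\Gamma(\partial_x,\tau)\int e^{-\tau t}\chi(t)u(x,t)\,dt,\qquad
U_j=(\partial_x-\xi_j(\tau))U_{j-1}\quad(1\le j\le\nu).
$$
The estimates that follow are locally uniform in $x\in\mR$. Each $U_j$ is
bounded. The function $\tau^\mu U_\nu$ is the Laplace transform of
$q(\partial)(\chi u)$, which vanishes for $t<t_1$. So
$U_\nu=O(e^{-t_1\re\tau})$. For every real $L$,
$$
U_{j-1}(x)=e^{L\xi_j}U_{j-1}(x-L)+\int_0^Le^{z\xi_j}U_j(x-z)\,dz .
$$
By the choice of the ray, there is an $L$ such that $L\re\xi_j\le-t_1|\tau|$
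for large $|\tau|$. Descending induction on $j$ now gives
$U_0=O(e^{-t_1\re\tau})$.

But $U_0(0,\tau)$ is the Laplace transform of $Y(\chi u)$, which is
$O(e^{Rt})$ and equals $Yu$ on $[0,t_1]$. Therefore
$$
H(\tau):=\int_0^{t_1}e^{(t_1-t)\tau}\,Yu(t)\,dt
$$
is bounded on the ray. It is also entire, of exponential type, and bounded for
$\re\tau\le0$. The ray divides the right half-plane into two sectors of opening
less than $\pi$. By the theorems of Phragm\'en--Lindel\"of and Liouville, $H$
is constant. As $H(\tau)\to0$ when $\tau\to-\infty$, we get $H=0$. So $Yu=0$ on
$[0,t_1]$, and the claim follows.

Choose real $\tau_r\ge R+1$, $r=1,2,\dots$, with $\tau_r\to\infty$, and put
$\zeta_r=\xi_1(\tau_r)$. Since $c_1\ne0$, we may assume that
$\Gamma(\zeta_r,\tau_r)\ne0$ for all $r$. By Baire's theorem, there is a test
function $\varphi$ supported in $[0,1]^2$ with
$$
\varphi_r:=\iint e^{-\zeta_rx-\tau_rt}\varphi(x,t)\,dx\,dt\ne0
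\quad\text{for all }r.
$$
Choose $\alpha_r$ such that $|\alpha_r|\le e^{-r(1+|\zeta_r|+\tau_r)}$ and
$\beta_r:=\alpha_r\varphi_r\Gamma(\zeta_r,\tau_r)>0$. Then
$v=\sum_r\alpha_re^{\zeta_rx+\tau_rt}$ converges in $C^\infty(\mR^2)$, and
$q(\partial)v=0$. From the bound on $K_l$ we obtain, uniformly in $r$,
$$
Y(e^{\zeta_rx+\tau_rt})=\Gamma(\zeta_r,\tau_r)e^{\tau_rt}
+O\big((1+|\zeta_r|)^\mu e^{Rt}\big).
$$
Hence $Y(v*\varphi)=\sum_r\beta_re^{\tau_rt}+O(e^{Rt})$, which is not
$O(e^{Rt})$.

On the other hand, take $\epsilon=1$ in \eqref{ueps}. The claim gives
$Y(u_1*\varphi)=0$. Every derivative of the smooth function $(v-u_1)*\varphi$
is bounded for $t>T+1$. Consequently
$Y(v*\varphi)=Y((v-u_1)*\varphi)=O(e^{Rt})$. This contradiction proves (3).

\medskip
\noindent{\bf (3) $\Rightarrow$ (2)}: Let $\calT$ be the torsion submodule of
$\calN$, and let the rows of $L\in\calR^{r\times n}$ represent generators of
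$\calT$. By (3), no maximal ideal is associated with $\calT$. The
Auslander--Buchsbaum formula then shows that $\calT$ has projective dimension
at most $1$. Finitely generated projective $\calR$-modules are free
\cite{Ses}, and $\calT$ is torsion. So the relations among the generators are
generated by the rows of a square matrix $P$ with $q:=\det P\ne0$.

Each irreducible factor of $q$ generates a minimal prime of the support of
$\calT$, which is an associated prime. After rescaling a row of $P$, we may
therefore apply Lemma~\ref{slab} to $q$.

Injectivity has two consequences. First, $L(\partial)$ maps $\fB(M)$ onto
$\fB(P)$. Second, the torsion free module $\calN/\calT$ embeds in a free module
by means of a matrix $Z$ with $MZ=0$. On any convex open set, the common
solutions of $M(\partial)w=0$ and $L(\partial)w=0$ are then exactly the
distributions $Z(\partial)h$.

Let $w_2\in\fB(M)$ and $v=L(\partial)w_2$. Take a smooth $\chi(t)$ that equals
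$0$ for $t\le2T/5$ and $1$ for $t\ge3T/5$. By Lemma~\ref{slab}, there is a
vector $u$, supported in $\mR\times[T/5,4T/5]$, with
$q(\partial)u=P(\partial)(\chi v)$. Then
$\chi v-(\adj P)(\partial)u$ belongs to $\fB(P)$, so it equals
$L(\partial)\widetilde w$ for some $\widetilde w\in\fB(M)$.

We have $L(\partial)\widetilde w=0$ for $t<T/5$, and
$L(\partial)(\widetilde w-w_2)=0$ for $t>4T/5$. So on these two half-planes,
$\widetilde w=Z(\partial)h_-$ and $\widetilde w-w_2=Z(\partial)h_+$
respectively. Choose smooth functions $\chi_-(t)$ and $\chi_+(t)$, supported in
$(-\infty,T/5)$ and $(4T/5,\infty)$, with $\chi_-=1$ for $t\le0$ and $\chi_+=1$
for $t\ge T$. Then
$$
w=\widetilde w-Z(\partial)(\chi_-h_-+\chi_+h_+)
$$
belongs to $\fB(M)$, vanishes for $t<0$, and equals $w_2$ for $t>T$.

\medskip
\noindent{\bf (2) $\Rightarrow$ (1)}: An exact connection has error zero.
\end{proof}

\end{document}
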